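# Distortion Limits for Transmitting a Markov Source by Its Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Codes whose $M$-valued symbols are uniformly distributed and independent of the entire past of the source are studied. The source is a stationary Markov chain on $[0,1]^d$ whose transition density is known, positive, continuous, and continuously differentiable in the conditioning variable. For $p>1$, such codes reach the classical $p$th-power distortion $M^{-p/d}$ if and only if the chain strictly contracts the $p$-Wasserstein distance of some metric bi-Lipschitz equivalent to the Euclidean one. For $d=1$ the least distortion is $M^{-\min\{p,\max(1,\kappa)\}+o(1)}$, where $\kappa$ is a critical moment order of the iterated conditional quantile maps. The scalar quantile code of Schiøler and Kulczycki has the exponent $\min\{p,\kappa\}$. For squared error and $\kappa>2$ it is asymptotically optimal, constant included.

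**Index Terms**—Conditional quantiles, data transmission, high-resolution quantization, innovations, Wasserstein contraction.

## I. INTRODUCTION

Dependent data are commonly whitened before transmission. When the dependence is nonlinear, this can be done by passing each sample through its conditional distribution function [2]. In [1] it is proposed to quantize the resulting uniform variables and to restore the signal by iterating conditional quantiles. Each transmitted symbol is then independent of everything that the source has produced before. The receiver, however, must insert its own previous estimate in the quantile function, so that errors propagate. The scheme is assessed in [1] by a 4-b simulation. The question treated here is how accurately a source can be transmitted by *any* symbols with this independence property, and whether conditional quantiles are the best means of producing them.

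High-resolution theory [3], [4] suggests a gain of 6 dB per bit for scalar data, and it is shown in [5] that causality does not alter this slope. Representations of a process by unquantized independent variables are investigated in [6] and [7]. Finite-valued innovations of discrete processes are considered in [8], where the lossy criterion is conditioned on the true past and therefore involves no error propagation.

The separation of two trajectories driven by common noise is analyzed in [9]–[11], and moment Lyapunov exponents are the main tool of [9] and [11]. In [12] they are used to characterize $L^p$ contraction of synchronously coupled diffusions. In these works the random maps are given, whereas a coding converse must cover every encoder, with arbitrary memory and randomization. Wasserstein contraction, or positive coarse Ricci curvature [13], is a standard *sufficient* condition for stability under small perturbations [12]. Here it is shown to be *necessary* for coding at the classical rate, and for scalar sources the exact exponent is found when it fails.

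Definitions are given in Section II and two applications in Section III. The results are stated in Section IV and illustrated in Section V. The proofs are collected in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

Let $X_0,X_1,\dots$ be a stationary Markov chain on $Q=[0,1]^d$ with transition law $P_x(dy)=f(x,y)\,dy$. Throughout, $f$ and $\nabla_xf$ are continuous on $Q\times Q$, and $0<m\le f\le B$. Write $Pg(x)=\int g\,dP_x$. Positive constants $c,C$ do not depend on $M$, on time, or on the code.

Let $S_1,S_2,\dots$ be random symbols in $\{1,\dots,M\}$, and put
$$\mathcal F_k=\sigma(X_0,\dots,X_k,S_1,\dots,S_k),\qquad \mathcal G_k=\sigma(X_0,S_1,\dots,S_k).$$
The symbols and estimates $\hat X_k$ form an *innovation code* if the following conditions hold.

1) Given $\mathcal F_k$, the sample $X_{k+1}$ has the law $P_{X_k}$. That is, the encoder does not look ahead.
2) Given $\mathcal F_k$, the symbol $S_{k+1}$ is uniformly distributed.
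3) The estimate $\hat X_k$ is $\mathcal G_k$-measurable.

For $p>0$ the distortion of a code is
$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^nE|X_k-\hat X_k|^p ,\tag{1}$$
and $D_p(M)$ denotes its infimum over innovation codes. Given $\mathcal G_k$, the estimate $\hat X_{k+1}$ takes at most $M$ values, so $\Pr(|X_{k+1}-\hat X_{k+1}|\le t)\le BM(2t)^d$. Hence
$$D_p(M)\ge cM^{-p/d}.\tag{2}$$

For $p\ge1$ and a metric $\rho$, let $W_{p,\rho}(\mu,\nu)$ be the infimum of $\|\rho(Y,Y')\|_p$ over all couplings of $Y\sim\mu$ and $Y'\sim\nu$. The chain is called *$p$-contractive* if some metric with $c|x-x'|\le\rho(x,x')\le C|x-x'|$ and some $\theta<1$ fulfill
$$W_{p,\rho}(P_x,P_{x'})\le\theta\rho(x,x')\qquad\text{for all }x,x'\in Q.\tag{3}$$

For $d=1$, let $F(y|x)$ be the conditional distribution function and $q(u,x)$ the conditional quantile of order $u$. Both are continuously differentiable, and
$$\partial_uq=\frac1{f(x,q)},\qquad \partial_xq=a(x,q),\qquad a(x,y)=-\frac{\partial_xF(y|x)}{f(x,y)}.\tag{4}$$
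For $s>0$ define a compact operator on $C[0,1]$, and its spectral radius, by
$$L_s\varphi(x)=\int_0^1|a(x,y)|^s\varphi(y)f(x,y)\,dy,\qquad r(s)=\lim_n\|L_s^n1\|_\infty^{1/n}.\tag{5}$$
Thus $\log r(s)$ is the moment Lyapunov exponent of the random maps $x\mapsto q(U,x)$ with $U$ uniform. The *critical order* is
$$\kappa=\sup\{s>0:r(s)<1\}\in[0,\infty],\tag{6}$$
with $\kappa=0$ if the set is empty.

## III. APPLICATIONS

### A. Signal Processing

For $d=1$, let $U_k=F(X_k|X_{k-1})$ and divide $[0,1]$ into $M$ equal cells. Let $S_k$ be the index and $\hat U_k$ the midpoint of the cell containing $U_k$. The receiver computes
$$\hat X_k=q(\hat U_k,\hat X_{k-1}),\qquad \hat X_0=X_0.\tag{7}$$
This is the scheme of [1] with the conditional distribution known exactly. It is an innovation code, referred to below as the *quantile code*.

### B. Privacy of the Past

By condition 2), the whole sequence $S_{k+1},S_{k+2},\dots$ is independent of $\mathcal F_k$. A party admitted to the channel after time $k$ therefore learns nothing about earlier samples, although no secret key is used. For the same reason later symbols are of no help in estimating $X_k$, so all lower bounds below also hold for decoders with delay.

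## IV. OPTIMAL INNOVATION CODES

### A. Vector Sources

Suppose that (3) holds. For every $z\in Q$ the cube can be divided into $M$ boxes of $P_z$-probability $1/M$ and diameter at most $CM^{-1/d}$, as shown in the Appendix. This leads to the following code.

*Algorithm 1:* Set $\hat X_0=X_0$. For $k=0,1,\dots$:

- Both ends form the boxes belonging to $z=\hat X_k$.
- The encoder observes $X_{k+1}$ and draws $Z$ so that, given $\mathcal F_k$, the pair $(X_{k+1},Z)$ is a $W_{p,\rho}$-optimal coupling of $P_{X_k}$ and $P_z$.
- The index $S_{k+1}$ of the box containing $Z$ is transmitted, and $\hat X_{k+1}$ is the center of that box.

By the first theorem, this construction attains the classical rate whenever any innovation code does.

*Theorem 1:* For $d\ge1$ and $p>1$ the following are equivalent.

a) $\liminf_{M\to\infty}M^{p/d}D_p(M)<\infty$.

b) $cM^{-p/d}\le D_p(M)\le CM^{-p/d}$ for all $M$.

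c) The chain is $p$-contractive.

d) Inequality (3) holds for the length metric of a continuous field of norms on $Q$. For $p=2$ these are inner-product norms, so that the metric is Riemannian.

For $0<p\le1$, statement b) always holds.

It can be said precisely how much independence is responsible for the obstruction. Drop condition 2), and define the *leakage* of a code as the upper time average of the expected total variation distance between the law of $S_{k+1}$ given $\mathcal F_k$ and the uniform law. The proof shows that c) already follows from a sequence of codes with distortion $O(M^{-p/d})$ and leakage $o(M^{-1/d})$.

On the other hand, $X_{k+1}$ itself may be quantized in boxes that are equiprobable given $\mathcal G_k$. The symbols are then mutually independent and uniform, and the error is $O(M^{-1/d})$ for every source considered. The leakage is also $O(M^{-1/d})$, because the law of $X_{k+1}$ given $\mathcal G_k$ is a mixture of $P_x$ over a single box.

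### B. Scalar Sources

*Theorem 2:* Let $d=1$ and $p>0$. Then
$$\lim_{M\to\infty}\frac{-\log D_p(M)}{\log M}=\min\{p,\max(1,\kappa)\}.\tag{8}$$
For the quantile encoder the corresponding limit is
$$\min\{p,\kappa\},\tag{9}$$
both with the decoder (7) and with the best decoder. Moreover, for each $s>\max(1,\kappa)$ there is $c>0$ such that every innovation code fulfills
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\Pr(|X_k-\hat X_k|>c)\ge cM^{-s}.\tag{10}$$
For the quantile encoder, (10) holds for each $s>\kappa$.

The quantile code thus has the best exponent exactly when $\kappa\ge1$. For squared error, the best innovation codes gain between 3 and 6 dB per bit, depending on the source. By (10), the loss is due to occasional errors whose size does not decrease with the resolution.

*Theorem 3:* Let $d=1$. For $p>1$, the statements of Theorem 1 hold if and only if $p<\kappa$. If $\kappa>2$, then
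$$\lim_{M\to\infty}M^2D_2(M)=\frac1{12}\,E\,\frac{\psi(X_1)}{f(X_0,X_1)^2},\qquad \psi=\sum_{n\ge0}L_2^n1,\tag{11}$$
and the quantile code attains this limit.

The term $n=0$ in (11) is Bennett's integral [3] for equiprobable cells. The remaining terms describe error propagation that no innovation code can avoid.

## V. NUMERICAL EXAMPLE

For an integer $N\ge2$ and $0<\beta<1$, consider
$$f(x,y)=1+\beta\cos2\pi(y-Nx),\qquad\gamma=\beta N.\tag{12}$$
The two-step transition density equals 1, so samples two or more steps apart are independent. By (4),
$$a(x,y)f(x,y)=\gamma\,[\cos2\pi(y-Nx)-\cos2\pi Nx].$$
It follows that $L_11\ge2\gamma/\pi$. For $N=2$ and $\beta=0.9$ this gives $r(1)>1$, and hence $\kappa<1$ by (19) below. The best gain is then 3 dB per bit, and the quantile code gains strictly less.

Next let $N\to\infty$ with $\gamma$ fixed, so that $f\to1$ uniformly. Put $b(t)=\int_0^1|\cos2\pi z-\cos2\pi t|^sdz>0$ and $\varphi(x)=b(Nx)$. With $t=Nx$,
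$$L_s\varphi(x)=\gamma^s\int_0^1|\cos2\pi z-\cos2\pi t|^s(1+\beta\cos2\pi z)^{1-s}\,b(Nt+Nz)\,dz .$$
Averaging the rapidly oscillating last factor shows that $L_s\varphi/\varphi\to\gamma^s\int_0^1b$ uniformly. Writing the difference of cosines as a product of sines yields
$$r(s)\to(2\gamma)^s\Big(\int_0^1|\sin2\pi z|^sdz\Big)^2.\tag{13}$$
The $s$th root of this limit increases strictly from $\gamma/2$ to $2\gamma$, which determines the limit of $\kappa$. The resulting gains for squared error are listed below. They are evaluated from (8), (9), and (13), without simulation.

| $\gamma$ (rounded) | 0.82 | 1.00 | 1.09 | 1.23 | 1.48 | 2.00 |
|---|---|---|---|---|---|---|
| Limit of $\kappa$ | 4 | 2 | 1.5 | 1 | 0.5 | 0 |
| Best code, dB per bit | 6.02 | 6.02 | 4.52 | 3.01 | 3.01 | 3.01 |
| Quantile code, dB per bit | 6.02 | 6.02 | 4.52 | 3.01 | 1.51 | 0 |

All regimes therefore occur among one-dependent sources whose transition densities are uniformly as close as desired to that of white noise.

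## VI. CONCLUSION

For Markov sources on a cube with positive, smooth transition densities, innovation coding at the classical rate has been shown, for $p>1$, to be equivalent to Wasserstein contraction. For scalar sources the optimal exponent has been determined, together with the optimal mean-square constant whenever it is finite. The exact exponent for noncontractive vector sources remains open. Unbounded state spaces and the effect of estimating the conditional distribution have not been treated.

## APPENDIX

### A. Proof of Theorem 1

*Lemma 1:* If (3) holds for some $p\ge1$, then $D_p(M)\le CM^{-p/d}$.

*Proof:* Put $n=\lfloor M^{1/d}\rfloor$ and start from $Q$. At stage $i<d$, cut each box of $P_z$-probability $K/M$ across the $i$th axis into $n$ boxes, each of probability $\lfloor K/n\rfloor/M$ or $\lceil K/n\rceil/M$. At stage $d$, cut it into $K$ equiprobable boxes. Before stage $i$ one has $K\ge n^{d-i+1}$, so each piece receives at most the fraction $2/n$ of the probability of its parent. Its $i$th side is therefore at most $2B/(mn)$.

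The cuts depend continuously on $z$, and optimal couplings can be selected measurably [14, Corollary 5.22]. In Algorithm 1, $Z$ has the law $P_z$ given $\mathcal F_k$, so an innovation code is obtained. Minkowski's inequality gives
$$\|\rho(X_{k+1},\hat X_{k+1})\|_p\le\theta\|\rho(X_k,\hat X_k)\|_p+CM^{-1/d},$$
and iteration proves the lemma. ∎

The total variation distance between $P_x$ and $P_{x'}$ is at most $\min(1-m,\Lambda|x-x'|)$ for some $\Lambda>0$. Hence (3) always holds for $p=1$, with $\theta=1-m/2$ and $\rho=\min(1,\Lambda|x-x'|/\theta)$. This truncation of the metric is a standard device [15]. Together with (2) and Jensen's inequality, Lemma 1 now proves b) for $p\le1$.

For $p>1$ the implications d) ⇒ c) ⇒ b) ⇒ a) are also established. It remains to prove a) ⇒ d).

*The linearized problem:* A field $w\in L^p(Q;\mathbb R^d)$ is called *admissible* for $(x,v)\in Q\times\mathbb R^d$ if
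$$\int\nabla g\cdot w\,dP_x=v\cdot\nabla Pg(x)\qquad\text{for all }g\in C^1(Q).\tag{14}$$
Let $\mathcal K$ be the cone of continuous functions $V\ge0$ on $Q\times\mathbb R^d$ for which every $V(x,\cdot)^{1/p}$ is a seminorm. Define
$$\|V\|=\max_{x,\,|v|=1}V(x,v),\qquad\|w\|_{V,x}^p=\int V(y,w(y))\,P_x(dy),$$
and let $TV(x,v)$ be the infimum of $\|w\|^p_{V,x}$ over the fields admissible for $(x,v)$.

For continuous $h$ with $\int_Qh=0$, let $h_i$ be its average over the coordinates after the $i$th, so that $h_0=0$ and $h_d=h$. Define a field $Rh$ by
$$(Rh)_i(y)=-\int_0^{y_i}(h_i-h_{i-1})(y_1,\dots,y_{i-1},t)\,dt .$$
This component vanishes at $y_i=0$ and $y_i=1$. Integration by parts gives $\int\nabla g\cdot Rh=\int gh$, and clearly $\|Rh\|_\infty\le C\|h\|_\infty$.

Put $h_{x,v}=v\cdot\nabla_xf(x,\cdot)$. Then $Rh_{x,v}/f(x,\cdot)$ is admissible, so $TV(x,v)\le C\|V\||v|^p$. If $w$ is admissible for $(x,v)$, then
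$$w'=\frac{f(x,\cdot)\,w+R(h_{x',v}-h_{x,v})}{f(x',\cdot)}\tag{15}$$
is admissible for $(x',v)$, and
$$\|w'\|_{V,x'}\le(1+\omega)\|w\|_{V,x}+\omega\|V\|^{1/p}|v|.\tag{16}$$
Here $\omega=\omega(|x-x'|)$ is a modulus of continuity independent of $V$, $v$, and $w$.

Since (14) is linear in $(v,w)$, the function $TV(x,\cdot)^{1/p}$ is a seminorm. Thus $T$ maps $\mathcal K$ into itself and is monotone and positively homogeneous. By (16), the family $\{TV:\|V\|\le1\}$ is equicontinuous on $Q\times\{|v|=1\}$. For $p=2$, $T$ preserves quadratic forms, because a quotient of a Hilbertian seminorm is Hilbertian.

*Lemma 2:* At least one of the following holds.

i) Some $V\in\mathcal K$, quadratic in $v$ if $p=2$, fulfills $V=|v|^p+TV$.

ii) Some nonzero $V\in\mathcal K$ fulfills $V\le TV$.

*Proof:* The sequence $V_0=0$, $V_{n+1}=|v|^p+TV_n$ increases in $\mathcal K$. If $\|V_n\|$ is bounded, equicontinuity gives convergence in norm to some $V$. Since $V_n\ge|v|^p$ for $n\ge1$, one has $V_n\le V\le(1+o(1))V_n$. Hence $TV_n\to TV$, and i) follows.

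Otherwise the functions $V_n/\|V_n\|=|v|^p/\|V_n\|+T(V_{n-1}/\|V_n\|)$ are equicontinuous, and a subsequence converges to some $V\in\mathcal K$ of norm 1. For each admissible $w$,
$$V_n(x,v)\le V_{n+1}(x,v)\le|v|^p+\|w\|^p_{V_n,x}.$$
Dividing by $\|V_n\|$, passing to the limit, and then taking the infimum over $w$ gives ii). ∎

*Lemma 3:* Alternative i) implies d).

*Proof:* The functions $|v|_x=V(x,v)^{1/p}$ are norms, and $TV\le\theta^pV$ with $\theta^p=1-1/\|V\|$. Let $\rho$ be the associated length metric, defined through polygonal paths in $Q$.

Fix a segment $x_t=x+tv$, $0\le t\le1$, and $\eta>0$. Divide $[0,1]$ into short intervals. At each left endpoint choose a nearly optimal admissible field, and extend it over the interval by (15). By (16), this produces a Borel field $w_t$, admissible for $(x_t,v)$, with $\|w_t\|_{V,x_t}\le\theta|v|_{x_t}+\eta$. By (14), the measures $\mu_t=P_{x_t}$ solve $\partial_t\mu_t+\operatorname{div}(w_t\mu_t)=0$ on $\mathbb R^d$.

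The superposition principle [16, Theorem 8.2.1] states that a weakly continuous probability solution with $\iint|w_t|^pd\mu_t\,dt<\infty$, $p>1$, consists of the marginal laws of a random absolutely continuous path with $\dot Y_t=w_t(Y_t)$ a.e. This path stays in $Q$. Since $\rho(y,y')\le|y'-y|_y+o(|y'-y|)$, it obeys $\rho(Y_0,Y_1)\le\int_0^1|w_t(Y_t)|_{Y_t}dt$. Minkowski's inequality gives
$$W_{p,\rho}(P_{x_0},P_{x_1})\le\theta\int_0^1|v|_{x_t}dt+\eta .$$
Let $\eta\to0$, add over the segments of a polygonal path, and take the infimum over paths. ∎

*Lemma 4:* Let $p>1$ and $\ell=\liminf M^{p/d}D_p(M)<\infty$. There is a random vector $(X,v,Y,v')$ with the following properties.

1) The pairs $(X,v)$ and $(Y,v')$ have the same law, and $E|v|^p<\infty$. If $p=2$, then $E|v|^2\le\ell$.
2) $X$ has the stationary law, and given $(X,v)$, $Y$ has the law $P_X$.
3) $E[\nabla g(Y)\cdot v'\mid X,v]=v\cdot\nabla Pg(X)$ for every $g\in C^1(Q)$.
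4) Given $(X,v,Y)$, the vector $v'$ has a density bounded by $f(X,Y)$.

*Proof:* Choose codes, along a sequence $M\to\infty$, whose distortions multiplied by $M^{p/d}$ tend to $\ell$. Replace $\hat X_k$ by $E[X_k|\mathcal G_k]$. This multiplies the distortion by at most $2^p$, and does not increase it if $p=2$.

Put $\varepsilon=M^{-1/d}$ and $v_k=(X_k-\hat X_k)/\varepsilon$. Let $\tau$ be an independent uniform time in $\{1,\dots,n\}$, with $n=n(M)\to\infty$ sufficiently fast. Then $v_\tau$ and $v_{\tau+1}$ are bounded in $L^p$ and hence uniformly integrable. Let $(X,v,Y,v')$ be a subsequential limit in law of $(X_\tau,v_\tau,X_{\tau+1},v_{\tau+1})$. The laws of the two pairs differ by at most $1/n$ in total variation, so 1) follows with Fatou's lemma. Property 2) follows from the continuity of $f$.

For 3), write $\approx$ for equality up to a term which, at $k=\tau$, tends to zero in $L^1$. Put $\delta_kg=(g(X_k)-g(\hat X_k))/\varepsilon$. Uniform continuity of $\nabla g$, uniform integrability, and $E[v_k|\mathcal G_k]=0$ give
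$$\delta_kg\approx\nabla g(X_k)\cdot v_k\approx\nabla g(\hat X_k)\cdot v_k,\qquad E[\delta_kg\mid\mathcal G_k]\approx0 .\tag{17}$$
The same holds at time $k+1$, and for $Pg\in C^1(Q)$ in place of $g$.

Let $z_1,\dots,z_M$ be the $\mathcal G_k$-measurable values of $\hat X_{k+1}$ corresponding to the $M$ symbols. By the definition of an innovation code,
$$E[\delta_{k+1}g\mid\mathcal F_k]-\delta_k(Pg)=\frac1\varepsilon\Big(Pg(\hat X_k)-\frac1M\sum_jg(z_j)\Big).\tag{18}$$
The right side is $\mathcal G_k$-measurable. The left side therefore equals its own conditional expectation given $\mathcal G_k$, which is $\approx0$ by (17). Multiplying by a bounded continuous function of $(X_k,v_k)$ and passing to the limit proves 3).

For 4), let $h\ge0$ be continuous with compact support, and extend $f$ continuously and nonnegatively to $Q\times\mathbb R^d$. Bounding the conditional probability of each symbol, given $\mathcal F_k$ and $X_{k+1}$, by 1 gives
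$$\begin{aligned}E[h(X_k,v_k,\hat X_{k+1},v_{k+1})\mid\mathcal F_k]&\le\sum_j\int_Qh\Big(X_k,v_k,z_j,\frac{y-z_j}\varepsilon\Big)f(X_k,y)\,dy\\&\le\frac1M\sum_j\int_{\mathbb R^d}h(X_k,v_k,z_j,u)f(X_k,z_j+\varepsilon u)\,du .\end{aligned}$$
The last average is a conditional expectation over $\hat X_{k+1}$. Since $\hat X_{\tau+1}-X_{\tau+1}\to0$ in probability, the limit is
$$Eh(X,v,Y,v')\le E\Big[f(X,Y)\int h(X,v,Y,u)\,du\Big],$$
which is 4). ∎

Now assume a), and suppose that alternative ii) holds. Put $\bar w=E[v'|X,v,Y]$. Apply properties 2) and 3) to a countable dense subset of $C^1(Q)$. They show that $\bar w$, as a function of $Y$, is almost surely admissible for $(X,v)$. Therefore
$$EV(Y,v')\ge EV(Y,\bar w)\ge E\,TV(X,v)\ge EV(X,v)=EV(Y,v'),$$
and all these terms are finite and equal.

Conditionally on $(X,v,Y)$, the variable $\zeta=V(Y,v')^{1/p}$ satisfies $E\zeta^p\ge(E\zeta)^p\ge V(Y,\bar w)$. As $p>1$, equality forces $\zeta$ to be conditionally constant. But $V(Y,\cdot)\ne0$ with positive probability, and the level sets of a nonzero seminorm have Lebesgue measure zero. This contradicts 4). Hence ii) is excluded, and Lemmas 2 and 3 give d). Theorem 1 is proved. ∎

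If leakage $o(\varepsilon)$ is allowed, (18) and the last step in the proof of 4) acquire errors that vanish in $L^1$. Nothing else changes, which proves the claim made after Theorem 1.

### B. Proof of Theorem 2

Two facts about compact operators are used. A positive compact operator on $C[0,1]$ or $L^2$ with nonzero spectral radius has a nonnegative eigenfunction belonging to that radius [17]. The spectral radius is norm-continuous at compact operators [18].

*Lemma 5:* For $s>0$, one has $r(s)<1$ if and only if $s<\kappa$. If $s>\kappa$, there is a continuous nonzero $\varphi\ge0$ with $L_s\varphi>\varphi$ everywhere on the closed support of $\varphi$.

*Proof:* By Jensen's inequality $r(s)^{1/s}$ is nondecreasing. Also
$$r(s')\le\|a\|_\infty^{s'-s}\,r(s)\qquad\text{for }s'>s.\tag{19}$$
These two facts give the first claim.

Let $\kappa<t<s$. Choose a nonzero $\chi\ge0$ with $L_t\chi=r(t)\chi\ge\chi$, and put $\Omega=\{\chi>0\}$ and $\zeta=\chi^{s/t}$. For $x\in\Omega$, the continuous function $y\mapsto|a(x,y)|^t\chi(y)$ has a positive mean and vanishes at $y=0$. Jensen's inequality is therefore strict, and $L_s\zeta>\zeta$ on $\Omega$.

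The kernel $k=|a|^sf$, restricted to $\Omega\times\Omega$, thus defines a compact operator on $L^2(\Omega)$ with a spectral radius $\lambda\ge1$. Since $k$ is bounded, $\lambda\le r(s)$. Pairing $L_s\zeta>\zeta$ with a nonnegative eigenfunction of the adjoint gives $\lambda>1$. Hence $r(s)>1$.

For small $\eta>0$, the operator with kernel $(k-\eta)_+$ also has a spectral radius above 1. Let $\varphi\ge0$ be a corresponding continuous eigenfunction. Then $L_s\varphi>\varphi$ wherever $\varphi>0$. If $x_n\to x$ and $\varphi(x_n)>0$, there are points $y_n$ with $\varphi(y_n)>0$ and $k(x_n,y_n)>\eta$. Then $k(x,y_n)>0$ for large $n$, so $L_s\varphi(x)>0$. This covers the rest of the support. ∎

For continuous $\varphi\ge0$ define
$$G(y)=\int_0^y\varphi^{1/s},\qquad\Delta(x,x')=|G(x)-G(x')|^s,\qquad\Pi\Delta(x,x')=\int_0^1\Delta(q(u,x),q(u,x'))\,du .$$
Weights of this kind are used for iterated random functions in [19]. By the mean value theorem, uniformly as $|x-x'|\to0$,
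$$\Delta=|x-x'|^s(\varphi(x)+o(1)),\qquad\Pi\Delta=|x-x'|^s(L_s\varphi(x)+o(1)).\tag{20}$$

*Upper bounds:* Let $0<s<\kappa$ and $\varphi=\sum_nL_s^n1\ge1$. Then $L_s\varphi=\varphi-1\le\theta\varphi$ for some $\theta<1$. It will be shown that the quantile code fulfills
$$\sup_kE|X_k-\hat X_k|^s\le CM^{-s}.\tag{21}$$
Note that $X_{k+1}=q(U_{k+1},X_k)$, with $U_{k+1}$ independent of $\mathcal F_k$, and that $|q(U_{k+1},\hat X_k)-\hat X_{k+1}|\le1/(mM)$.

If $s\ge1$, Minkowski's integral inequality gives
$$(\Pi\Delta)^{1/s}\le\Big|\int_x^{x'}(L_s\varphi)^{1/s}\Big|\le(\theta\Delta)^{1/s}.$$
The recursion in Lemma 1, with $\rho=\Delta^{1/s}$, then proves (21).

If $s<1$, then $\Delta$ is a metric. By (20) there are $A\ge1$ and $\theta'<1$ such that $\Pi\Delta\le\theta'\Delta$ whenever $A\Delta<1$. Put $\rho=\min(1,A\Delta)$. Since $q(u,x)\le u/m$, there is $u_0>0$ with $\rho(q(u,x),q(u,x'))\le1/2$ for all $x,x'$ and all $u\le u_0$. Consequently $\Pi\rho\le\theta''\rho$ everywhere, where $\theta''=\max(\theta',1-u_0/2)$. Hence
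$$E\rho(X_{k+1},\hat X_{k+1})\le\theta''E\rho(X_k,\hat X_k)+CM^{-s},$$
and (21) follows from $\rho\ge|x-x'|^s$.

All errors are at most 1, so a bound of order $s$ is also a bound for every $p\ge s$. Thus the quantile code has an exponent of at least $\min\{p,\kappa\}$. By Theorem 1, the exponent $\min\{p,1\}$ is achievable as well.

*Lower bounds:* Consider any innovation code. The law of $X_{k+1}$ given $\mathcal F_k$ and $S_{k+1}$ is a kernel whose average over the $M$ symbols equals $P_{X_k}$. It therefore has a density bounded by $BM$.

Generate a second sequence $X'$ from $X'_0=X_0$, using the same symbols and the same kernels, applied to the past of $X'$, with independent randomness. Such conditionally independent copies are familiar from the theory of filtrations [20]. The pair $(X',S)$ has the law of $(X,S)$. Given the joint past, $(X_{k+1},X'_{k+1})$ is a coupling of $P_{X_k}$ and $P_{X'_k}$. Since $\hat X_k$ is common to both copies, for every $\delta>0$,
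$$b_k(\delta):=\Pr(|X_k-X'_k|>\delta)\le2\Pr(|X_k-\hat X_k|>\delta/2).\tag{22}$$

Let $s>\kappa$ and take $\varphi$ from Lemma 5. The cost $\Delta(x,x')$ vanishes unless $x$ is within $|x-x'|$ of the support of $\varphi$. Near that support, $L_s\varphi-\varphi$ has a positive lower bound. Hence (20) yields $\eta,\delta>0$ with
$$\Pi\Delta(x,x')\ge(1+\eta)\Delta(x,x')\qquad\text{for }|x-x'|\le\delta.\tag{23}$$

Put $u_k=E\Delta(X_k,X'_k)$. Choose a closed interval on which $\varphi>0$, and let $J$ be its middle third. For $k\ge1$ one has $\Pr(X_k\in J)\ge m|J|$. Given $X_k$, the variable $X'_k$ has a density bounded by $BM$, so $|X_k-X_k'|\ge1/(4BM)$ with conditional probability at least $1/2$. Therefore
$$u_k\ge cM^{-s}.\tag{24}$$

Suppose first that $s>\max(1,\kappa)$. Among couplings of two real variables, the quantile coupling minimizes the expectation of a convex function of their difference. Applied to $G(X_{k+1})$ and $G(X'_{k+1})$, and combined with (23), this gives
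$$u_{k+1}\ge E\,\Pi\Delta(X_k,X'_k)\ge(1+\eta)u_k-Cb_k(\delta).$$
The sequence $u_k$ is bounded. Averaging over $k$ and using (22) and (24) proves (10).

Suppose next that $\kappa<s\le1$ and that the quantile encoder is used. Then $X'_k=q(U'_k,X'_{k-1})$, where $U'_k$ is drawn independently and uniformly from the cell of $U_k$. Draw $U''_k$ in the same way. Let $\Phi,\Phi',\Phi''$ be the three compositions of quantile maps over the times $k+1,\dots,k+n$. They are exchangeable and independent of $(X_k,X'_k)$. As $\Delta$ is a pseudometric,
$$\Delta(\Phi x,\Phi x')\le\Delta(\Phi x,\Phi'x')+\Delta(\Phi''x,\Phi'x')+\Delta(\Phi''x,\Phi x').$$
The three terms on the right have the same expectation. For $|x-x'|\le\delta_n=\delta\max(1,\|a\|_\infty)^{-n}$, inequality (23) can be applied $n$ times, which gives
$$E\Delta(\Phi x,\Phi'x')\ge\tfrac13\Pi^n\Delta(x,x')\ge\tfrac13(1+\eta)^n\Delta(x,x').$$
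Fix $n$ with $(1+\eta)^n\ge6$. Then $u_{k+n}\ge2u_k-Cb_k(\delta_n)$, and averaging again proves (10).

Inequality (10) bounds the distortion of every order $p$ from below by $cM^{-s}$. Let $s$ decrease to $\max(1,\kappa)$ for general codes, and to $\kappa$ for the quantile encoder. Together with (2), which alone suffices when $\kappa=\infty$, this matches the upper bounds. ∎

### C. Proof of Theorem 3

For $d=1$, integration by parts in (14) shows that the only admissible field is $w=a(x,\cdot)v$. Hence $T(\varphi|v|^p)=(L_p\varphi)|v|^p$. If $p\ge\kappa$, then $r(p)\ge1$, and a nonnegative eigenfunction of $L_p$ gives alternative ii). This was shown above to be incompatible with a). If $p<\kappa$, then (21) gives a).

Let $\kappa>2$, and denote the right side of (11) by $\Gamma$. In Lemma 4 one has $E[v'|X,v,Y]=a(X,Y)v$, so that
$$E\psi(X)v^2=E\psi(Y)v'^2=E[L_2\psi(X)\,v^2]+E[\psi(Y)\operatorname{Var}(v'\mid X,v,Y)].$$
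A real variable with a density bounded by $t$ has a variance of at least $1/(12t^2)$. Since $\psi-L_2\psi=1$, properties 1), 2), and 4) yield $\ell\ge Ev^2\ge\Gamma$.

For the quantile code, put $e_k=M(X_k-\hat X_k)$ and $\xi_k=M(U_k-\hat U_k)$. By (21), $e_k$ is bounded in $L^s$ for some $s>2$. Since $q$ is continuously differentiable, (4) gives
$$e_{k+1}=a(X_k,X_{k+1})\,e_k+\frac{\xi_{k+1}}{f(X_k,X_{k+1})}+o(1),$$
where the remainder tends to zero in $L^2$ as $M\to\infty$, uniformly in $k$. For continuous $h$, integration over the individual cells gives, uniformly,
$$E[h(X_k,X_{k+1})\xi_{k+1}\mid\mathcal F_k]=o(1),$$
$$E[h(X_k,X_{k+1})\xi_{k+1}^2\mid\mathcal F_k]=\frac1{12}\int h(X_k,\cdot)\,dP_{X_k}+o(1).$$
Taking $h=\psi a/f$ in the first relation and $h=\psi/f^2$ in the second, with $\psi$ evaluated at the second argument, one obtains
$$E\psi(X_{k+1})e_{k+1}^2=E\psi(X_k)e_k^2-Ee_k^2+\Gamma+o(1).$$
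Averaging over $k$ shows that the distortion of the quantile code is $(\Gamma+o(1))M^{-2}$, which completes the proof. ∎
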